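# REFINE-FEDGNN: NEARLY TIGHT COMMUNICATION BOUNDS FOR FEDERATED GCN GRADIENTS AT FIXED DEPTH AND WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Swift-FedGNN saves communication in federated graph learning at the price of a residual gradient error. We determine the best possible trade-off between these two quantities, up to logarithmic factors. Our setting is a graph convolutional network (GCN) of fixed depth and width, with smooth Lipschitz activations and losses and with bounded features, weights and propagation row sums. There are $M$ clients and a server that knows the topology. Suppose that the cross-client part of the propagation matrix has row sums at most $p\le1$ and Frobenius norm at most $B$, where $B\ge p$. For $\varepsilon\lesssim p/\sqrt M$, the worst-case number of bits needed to compute one gradient to root-mean-square error $\varepsilon$ is
$$\widetilde\Theta\Big(\min\Big\{\frac{p^2}{\varepsilon^2},\ \frac{\sqrt M\,B}{\varepsilon}\Big\}\Big).$$
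At high accuracy this improves quadratically on the Monte Carlo rate, and it grows only as the square root of the number of clients. The lower bound allows arbitrary interaction and local computation, and it uses regular graphs with weighted self-loops. It also limits the excess loss of an entire training run, already for linear GCNs.

## 1 INTRODUCTION

**1) Background and Motivation:** In federated graph learning (FGL), a node's neighbors may belong to other clients, so even one gradient requires communication. Swift-FedGNN [1] visits these neighbors only occasionally. It aggregates their embeddings twice, first at their owners and then at the server. Its guarantee [1, Theorem 5.6] is an $\mathcal O(T^{-1/2})$ term plus a residual that does not decrease with the number $T$ of iterations. That analysis describes a trade-off between the residual and communication, but gives no lower bound.

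We ask how small the error can be made with $K$ bits. The answer depends on a quantity introduced in the appendix of [1]: the Frobenius norm of the cross-client propagation matrix. The optimal rate is attained by applying the two aggregation stages of [1] to random signed sums.

**2) Technical Challenges:** Three obstacles arise.

**Nonlinearity.** Unbiased compression of embeddings gives biased gradients once it passes through an activation. The bias must be corrected through every forward and backward layer.

**The Price of an Exact Aggregate.** An exact neighborhood sum can involve all $M$ clients. Paying this price for every correction sample leads to a cost of order $MB/\varepsilon$, which is too large by a factor $\sqrt M$.

**Arbitrary Interaction.** A protocol can spend enough bits to reveal several clients' inputs entirely. A tight lower bound must show that almost all links have to carry many bits.

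**3) Our Contributions:** Write
$$\mathcal E(K)=\min\{p^2/K,\ MB^2/K^2\},\qquad K\ge M.$$
Under the assumptions summarized in the abstract, we prove the following.

- Every $K$-bit protocol has worst-case mean squared gradient error $\Omega(\mathcal E(K))$. This holds at every fixed depth, for every admissible activation with $\sigma(0)=0\ne\sigma'(0)$. For linear GCNs, the same bound holds for the excess loss of a whole $K$-bit training run. At depth one it also holds for the squared gradient norm of the run's output.

- Our protocol, Refine-FedGNN, attains mean squared gradient error $\widetilde{\mathcal O}(\mathcal E(K))$ with $\widetilde{\mathcal O}(K)$ bits on every graph in the class.

- Projected gradient descent with this protocol has rate $\mathcal O(1/T)$ and an adjustable residual. For one-layer, strongly convex objectives, its total communication is optimal up to logarithms. For general nonconvex objectives, we prove optimality per gradient only.

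## 2 RELATED WORK

**1) Federated Graph Learning:** FedGCN [2] exchanges aggregated features before training. CE-FedGNN [3] tracks embeddings by moving averages and reaches $\varepsilon$-stationarity in $\mathcal O(\varepsilon^{-3})$ rounds. CondenseGraph [4] transmits summaries of groups of boundary nodes. These works analyze particular algorithms. We know of no earlier matching bounds on the bits needed for a cross-client GCN gradient.

**2) Sampling and Sketching:** In the query model, even one GNN layer requires $\Omega(\varepsilon^{-2})$ queries [5]. Multilevel Monte Carlo [6] attains or nearly attains this rate for repeatedly nested expectations [7, 8]. Our correction stage adapts that recursion, in a form close to [8]. Our sketch is CountSketch [9], used for GNNs in [10]. Approximate embeddings serve as control variates in [11], and Hutch++ [12] obtains a $1/\varepsilon$ rate by sampling the residual of a sketch. Our addition is to keep the sketch at two resolutions, which produces the factor $\sqrt M$.

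**3) Communication Complexity of Estimation:** The closest work is by Gopalan et al. [13]. Two parties hold distributions and estimate the expectation of a known bounded function under their product. The authors show that the optimal dependence on accuracy is $1/\varepsilon$. This essentially gives our exponent for two clients, one linear layer and constant $p,B$. We borrow their use of a Hadamard matrix as the hard instance, and they too bound variances on transcript rectangles. We go beyond their setting by treating nonlinear multilayer gradients and finding the joint dependence on $M$, $p$ and $B$. Building a multiparty lower bound from per-client problems follows Woodruff and Zhang [14]. Our determinant argument uses the entropy inequality behind Shannon's lower bound in rate-distortion theory [15].

## 3 FEDERATED GRAPH LEARNING: PRELIMINARIES

The $N$ nodes are partitioned into sets $\mathcal V^1,\dots,\mathcal V^M$, where $M\ge2$. The propagation matrix $P$ is symmetric and nonnegative. Write $P=P_{\rm loc}+P_{\rm rem}$, where $P_{\rm rem}$ contains the entries joining different clients. The network and objective are
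$$H^{(0)}=X,\qquad H^{(l)}=\sigma(PH^{(l-1)}W^{(l)}),\qquad \mathcal L(\theta)=\frac1N\sum_v\ell_v(H^{(L)}_v).$$
Here $\theta=(W^{(l)})_{l\le L}$, all widths are at most $d$, and $\ell_v=0$ at unlabeled nodes. A subscript $v$ selects a row, and $|\cdot|$ is the Euclidean or Frobenius norm.

Each client knows the features, losses and rows of $P$ of its own nodes. The server knows $P$ and the partition; the server of [1] likewise uses the topology, to sample neighborhoods. All parties know $\theta$ and share a random string.

Communication takes place on server–client links. Given the random string, the history of a link determines which side sends its next bit. A client's bits depend only on that history and its own data. The server schedules the links, decides when to stop, and gives the output. The cost is the total number of bits, so a broadcast is charged $M$ times. Computation is free.

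Backpropagation computes $D_v^{(L)}=\nabla\ell_v(H_v^{(L)})$ and then
$$\Delta^{(l)}=D^{(l)}\circ\sigma'(PH^{(l-1)}W^{(l)}),\qquad D^{(l-1)}=P\Delta^{(l)}W^{(l)\top},$$
$$\nabla_{W^{(l)}}\mathcal L=\tfrac1N(PH^{(l-1)})^\top\Delta^{(l)}.$$
There are $J=2L-1$ multiplications by $P$. Denote their results $PH^{(0)},\dots,PH^{(L-1)},D^{(L-1)},\dots,D^{(1)}$ by $r^1,\dots,r^J$. All other operations act on single rows. Hence there are maps $\phi_v^j$, known to the owner of $v$, such that
$$\mu_v^j=\phi_v^j(r_v^1,\dots,r_v^{j-1}),\qquad r^j=P\mu^j\ \ (j\le J),\qquad \nabla\mathcal L(\theta)=\frac1N\sum_v\mu_v^{J+1}.\tag{1}$$
We let each $\phi_v^j$ first project its arguments onto a fixed ball containing all the true values (Lemma 5.4). This leaves (1) unchanged.

## 4 THE Refine-FedGNN ALGORITHM

The algorithm has a budget $n\ge M$, which is a power of two. Put
$$\tau=\min\{p,\ B\sqrt{M/n}\},\qquad k=\lceil n/M\rceil,\qquad \lambda=1+\log_2n,$$
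so that $\mathcal E(n)=\tau^2/n$. The algorithm runs in *local mode* if $\tau=p$, and in *sketch mode* otherwise. It first approximates every $r^j$ to root-mean-square accuracy $\mathcal O(\tau)$. It then estimates the remaining error by sampling.

**Step 1) Coarse pass.** For $j=1,\dots,J+1$, the clients compute $\hat\mu_v^j=\phi_v^j(\hat r_v^1,\dots,\hat r_v^{j-1})$. For $j\le J$, the rows of $\hat r^j$ are obtained as follows. In local mode, $\hat r^j=P_{\rm loc}\hat\mu^j$.

In sketch mode, split the node identifiers into $k$ public *coarse buckets* of size at most $\lceil N/k\rceil$. Split each client's part of each coarse bucket, in identifier order, into as few *fine buckets* of size at most $\lceil N/(Mk)\rceil$ as possible. There are at most $2Mk$ fine buckets.

For each $j$, draw fresh shared random signs $s_u\in\{\pm1\}$. The clients upload $\sum_{u\in F}s_u\hat\mu_u^j$ for each fine bucket $F$. The server adds these into $k$ coarse sums and broadcasts them. For either partition $\mathcal B$, let $\mathcal B(u)$ be the bucket of $u$, and define
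$$\hat\mu_u^{j,\mathcal B}=s_u\sum_{u'\in\mathcal B(u)}s_{u'}\hat\mu_{u'}^j.$$
The clients set $\hat r^j=P_{\rm loc}\hat\mu^j+P_{\rm rem}\hat\mu^{j,\rm coarse}$. The server keeps the fine sums.

**Step 2) Aggregation at a chosen cost.** For a power of two $s\le n$, the routine $\mathrm{Agg}(j,v,s)$ gives the server an estimate of $(P\hat\mu^j)_v$.

- In sketch mode with $s\ge M$, each client $m$ sends $\sum_{u\in\mathcal V^m}P_{vu}\hat\mu_u^j$. The sum is exact.
- In sketch mode with $s<M$, the owner of $v$ sends $(P_{\rm loc}\hat\mu^j)_v$. The server adds $(P_{\rm rem}\hat\mu^{j,\rm fine})_v$.
- In local mode, the owner sends the same local term. The server draws $s$ independent nodes $u$ with probabilities proportional to $(P_{\rm rem})_{vu}$ and requests their $\hat\mu_u^j$. It adds their mean times the $v$th row sum of $P_{\rm rem}$.

**Step 3) Recursive correction.** Define three routines by induction on $j$. Every call uses fresh randomness, and a sampled term with zero total weight is zero.

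The call $Y(j,u,-1)$ requests $\hat\mu_u^j$. For $i\ge0$, the call $Y(j,u,i)$ runs $\mathrm{Est}(j',u,2^i)$ for all $j'<j$. It sends the results to the owner of $u$, who returns their image under $\phi_u^j$.

For a nonnegative vector $\omega$ with sum $|\omega|_1$, draw independent nodes $u_{i,h}\sim\omega/|\omega|_1$ and set
$$\mathrm{Cor}(j,\omega,s)=\sum_{i=0}^{\log_2s}\frac{|\omega|_12^i}{s}\sum_{h=1}^{s/2^i}\big[Y(j,u_{i,h},i)-Y(j,u_{i,h},i-1)\big].$$
Finally,
$$\mathrm{Est}(j,v,s)=\mathrm{Agg}(j,v,s)+\mathrm{Cor}(j,P_v,s),$$
with the correction omitted when $j=1$.

**Step 4) Output.** Each client uploads its sum of $\hat\mu_v^{J+1}$. The server outputs
$$\hat g=\frac1N\sum_v\hat\mu_v^{J+1}+\mathrm{Cor}(J+1,\mathbf 1/N,n).$$

The algorithm makes full local passes, so it saves communication and not computation. We claim no formal privacy guarantee.

## 5 THEORETICAL PERFORMANCE ANALYSIS

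**Assumption 5.1.** Each $\ell_v$ is $C_l$-Lipschitz and $L_l$-smooth.

**Assumption 5.2.** The entrywise activation $\sigma$ is $C_\sigma$-Lipschitz and $L_\sigma$-smooth, and $|\sigma(0)|\le C_\sigma$.

**Assumption 5.3.** The parameters lie in $\Theta=\{\theta:|W^{(l)}|\le B_W\text{ for all }l\}$, and $|X_v|\le B_X$. The row sums of $P$ are at most $\kappa$. Those of $P_{\rm rem}$ are at most $p\in(0,1]$, and $|P_{\rm rem}|\le B$ for some $B\ge p$.

The first two assumptions are essentially those of [1], and $B$ is the constant $B_P^r$ of [1, Proposition H.1]. Where [1] bounds all of $X$ and $P$ in Frobenius norm, we use row bounds, which need not grow with $N$. For example, $\kappa=1$ on regular graphs.

Below, $C$ denotes constants depending only on $L,d,\kappa,B_W,B_X,C_l,L_l,C_\sigma,L_\sigma$. For a random matrix $Z$ with $N$ rows, write $\|Z\|^2=\frac1N\sum_v\mathbb E|Z_v|^2$.

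**Lemma 5.4.** *Under Assumptions 5.1–5.3, all $|r_v^j|\le C$, and $\mathcal L$ is $\beta$-smooth on $\Theta$ for a constant $\beta\le C$. There is an $A\le C$ such that, for all arguments,*
$$|\phi_v^j(z)|\le A,\qquad |\phi_v^j(z)-\phi_v^j(z')|\le A\sum_{i<j}|z_i-z_i'|.$$

**Lemma 5.5.** *Under Assumptions 5.1–5.3, $\|\hat\mu^j-\mu^j\|\le C\tau$ for $j\le J+1$. For $j\le J$,*
$$\|\mathrm{Agg}(j,\cdot,s)-P\hat\mu^j\|^2\le2A^2\tau^2/s.$$

These lemmas lead to the upper bound, proved in Appendix A.

**Theorem 5.6.** *Under Assumptions 5.1–5.3, for every $\theta\in\Theta$, Refine-FedGNN uses at most $Cn\lambda^{2L-1}\log(2Nn/p)$ bits and satisfies*
$$\mathbb E|\hat g-\nabla\mathcal L(\theta)|^2\le C\lambda^{2L-1}\mathcal E(n).$$

The converse rests on the following inequality for sums of bilinear forms.

**Lemma 5.7.** *Let $S\in\mathbb R^{t\times t}$ be public. Let $w,\xi_1,\dots,\xi_{M_0}$ be independent and uniform on $[-1,1]^t$. The server holds $w$, and client $m$ holds $\xi_m$. Any protocol with at most $K$ bits that outputs an estimate $\hat Z$ of $Z=\sum_mw^\top S\xi_m$ satisfies*
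$$\mathbb E(\hat Z-Z)^2\ge\Big(\frac2{\pi e}\Big)^2M_0\,t\,|\det S|^{2/t}\,2^{-2(2K+M_0)/(M_0t)}.$$

**Theorem 5.8.** *There is an absolute $c>0$ with the following property. Let $L\ge1$, $K\ge M\ge2$, $0<p\le1$ and $B\ge p$. There exist a partitioned regular graph with weighted self-loops and at most $100K$ nodes, and a distribution of features and labels, satisfying Assumptions 5.1 and 5.3 with $d=\kappa=B_W=1$, $B_X=L_l=2$ and $C_l=6$. On this instance, every protocol with at most $K$ bits obeys the following bounds, even if all parties know the graph.*

*(a) If $\sigma$ satisfies Assumption 5.2 and $\sigma(0)=0$, then at $\theta=(0,1,\dots,1)$,*
$$\mathbb E|\hat g-\nabla\mathcal L(\theta)|^2\ge c\,\sigma'(0)^{2L}\,\mathcal E(K).$$

*(b) If $\sigma$ is the identity, then any output $\hat\theta\in\Theta$ has*
$$\mathbb E\big[\mathcal L(\hat\theta)-\min_\Theta\mathcal L\big]\ge c\,\mathcal E(K).$$
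*If also $L=1$, the objective is $1$-strongly convex and $\mathbb E|\nabla\mathcal L(\hat\theta)|^2\ge c\,\mathcal E(K)$.*

Appendix B proves both statements. Appendix C derives the next two consequences.

**Corollary 5.9.** *Fix $L$, $d$ and an activation with $\sigma(0)=0\ne\sigma'(0)$. Let $\varepsilon\le c'p/\sqrt M$ for a sufficiently small constant $c'$, and put*
$$K_*=\min\{p^2/\varepsilon^2,\ \sqrt MB/\varepsilon\}.$$
*Under Assumptions 5.1–5.3, mean squared gradient error $\varepsilon^2$ is attainable with $CK_*\log^{4L-1}(N/\varepsilon)$ bits. On some graph with $\mathcal O(K_*)$ nodes and the constants of Theorem 5.8, it requires $\Omega(K_*)$ bits.*

For training, define the gradient mapping $G(\theta)=4\beta\big(\theta-\mathrm{Proj}_\Theta(\theta-\nabla\mathcal L(\theta)/(4\beta))\big)$. It equals $\nabla\mathcal L(\theta)$ whenever the projection is inactive.

**Corollary 5.10.** *Under Assumptions 5.1–5.3, run $\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\hat g_t/(2\beta))$, where each $\hat g_t$ comes from a fresh call of Refine-FedGNN with mean squared error at most $\varepsilon^2$. Let $\mathcal L^*=\min_\Theta\mathcal L$. Then*
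$$\frac1T\sum_{t<T}\mathbb E|G(\theta_t)|^2\le\frac{8\beta(\mathcal L(\theta_0)-\mathcal L^*)}{T}+8\varepsilon^2.$$
*If $\mathcal L$ is $\gamma$-strongly convex on $\Theta$, then*
$$\mathbb E\mathcal L(\theta_T)-\mathcal L^*\le e^{-\gamma T/(4\beta)}(\mathcal L(\theta_0)-\mathcal L^*)+4\varepsilon^2/\gamma.$$

We close the section with four remarks.

(1) For $\gamma=1$, logarithmically many iterations suffice. By Theorem 5.8(b), training one-layer, $1$-strongly convex instances to excess loss $\varepsilon^2$ therefore costs $\widetilde\Theta(K_*)$ bits in total in the worst case, for $\varepsilon$ as in Corollary 5.9.

(2) Suppose every node averages over $D$ neighbors, of which $pD$ are remote. Then $B^2=pN/D$, and the $K^{-2}$ regime begins at $K=MN/(pD)$. This is below the order-$N$ cost of exchanging all embeddings when $pD\gg M$. That is the regime in which the aggregation of [1] is most effective.

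(3) For $L=1$ and $p=1$, the lower bound also holds with the unweighted normalization of [1] and with $|P|\le2B$ (Appendix B.2).

(4) The gradient-norm statement in Theorem 5.8(b) cannot extend to $L\ge2$, since $\theta=0$ is then stationary for every linear GCN.

## 6 CONCLUSION

For smooth GCNs of fixed size and a server that knows the topology, $K\ge M$ bits buy worst-case squared gradient error $\min\{p^2/K,MB^2/K^2\}$, up to logarithms. We have not determined the optimal dependence on depth and width, or the total cost of general nonconvex training. It is also open whether the factor $\sqrt M$ is attainable when the cross-client edges are hidden from the server.

## REFERENCES

[1] *Swift-FedGNN: Federated graph learning with low communication and sample complexities.* Manuscript.

[2] Y. Yao, W. Jin, S. Ravi, C. Joe-Wong. FedGCN: Convergence-communication tradeoffs in federated training of graph convolutional networks. NeurIPS, 2023.

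[3] Z. Guo et al. Provably communication-efficient and privacy-preserving federated graph neural networks. arXiv:2605.26243.

[4] Z. Zhang et al. CondenseGraph: Communication-efficient distributed GNN training via on-the-fly graph condensation. arXiv:2601.17774.

[5] R. Sato, M. Yamada, H. Kashima. Constant time graph neural networks. arXiv:1901.07868.

[6] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[7] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.

[8] Y. Sun, G. Wang, J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.

[9] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

[10] M. Ding et al. Sketch-GNN: Scalable graph neural networks with sublinear training complexity. NeurIPS, 2022.

[11] J. Chen, J. Zhu, L. Song. Stochastic training of graph convolutional networks with variance reduction. ICML, 2018.

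[12] R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: Optimal stochastic trace estimation. SOSA, 2021.

[13] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015.

[14] D. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. STOC, 2012.

[15] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

## A PROOF OF THEOREM 5.6

### A.1 Useful Lemmas

*Proof of Lemma 5.4.* Multiplication by $P$ increases the largest row norm by at most a factor $\kappa$. The functions $\sigma,\sigma',\nabla\ell_v$ are Lipschitz, and they are bounded by constants on bounded sets. Products and compositions preserve these properties on bounded sets. Induction through the forward and backward passes therefore shows that each row is bounded by $C$ and is $C$-Lipschitz in $\theta\in\Theta$. This gives the first two claims.

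For the same reason, each $\phi_v^j$ is bounded and Lipschitz on a product of balls of constant radius. Projection onto those balls is nonexpansive, which gives the global bounds. $\square$

*Proof of Lemma 5.5.* Consider a partition $\mathcal B$ with buckets of size at most $b+1$. Condition on $\hat\mu^j$, which is independent of the current signs. Write $R=P_{\rm rem}$ and omit $j$. Row $v$ of $R(\hat\mu^{\mathcal B}-\hat\mu)$ equals
$$\sum_{\{u,u'\}}s_us_{u'}(R_{vu}\hat\mu_{u'}+R_{vu'}\hat\mu_u),$$
summed over unordered pairs of distinct nodes in a common bucket. The sign products are orthonormal, so this row has second moment at most $2A^2b\sum_uR_{vu}^2$. Hence
$$\|R(\hat\mu^{\mathcal B}-\hat\mu)\|^2\le2A^2bB^2/N.$$

In sketch mode, $B^2/k\le\tau^2$. Taking $b=N/k$ gives the bound $2A^2\tau^2$ for coarse buckets. Taking $b=N/(Mk)$ gives $2A^2\tau^2/M$ for fine buckets. This proves the claim about Agg when $s<M$, and its error is zero when $s\ge M$.

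In local mode, Agg is conditionally unbiased with variance at most $p^2A^2/s$. Also, each row of $\hat r^j-P\hat\mu^j$ has norm at most $pA$.

Thus $\|\hat r^j-P\hat\mu^j\|\le\sqrt2A\tau$ in both modes. Since $P$ is symmetric and nonnegative, its operator norm is at most $\kappa$. Therefore
$$\|\hat r^j-r^j\|\le\sqrt2A\tau+\kappa\|\hat\mu^j-\mu^j\|,\qquad \|\hat\mu^j-\mu^j\|\le A\sum_{i<j}\|\hat r^i-r^i\|.$$
Induction from $\hat\mu^1=\mu^1$ completes the proof. $\square$

### A.2 Main Proof

We first allow exact real numbers. A *message* consists of a request type, a node identifier and at most $C$ reals.

**Accuracy.** We prove by induction that, for $j\le J$ and all powers of two $s\le n$,
$$\|\mathrm{Est}(j,\cdot,s)-r^j\|^2\le C\tau^2\lambda^{j-1}/s.\tag{2}$$
The case $j=1$ is Lemma 5.5. Let $2\le j\le J+1$, and assume (2) for smaller indices. Write $\mathbb E'$ for expectation conditional on Step 1, and put
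$$e_i(u)=\mathbb E'|Y(j,u,i)-\mu_u^j|^2.$$
Then
$$\frac1N\sum_u\mathbb E\,e_i(u)\le C\tau^2\lambda^{j-2}2^{-i},\qquad -1\le i\le\log_2n.\tag{3}$$
For $i=-1$ this follows from Lemma 5.5. For $i\ge0$ it follows from Lemma 5.4 and the induction hypothesis.

The conditional mean of Cor telescopes:
$$\mathbb E'\,\mathrm{Cor}(j,\omega,s)=\sum_u\omega_u\big(\mathbb E'Y(j,u,\log_2s)-\hat\mu_u^j\big).$$
Its summands are conditionally independent. Bound the squared bias by Cauchy–Schwarz, and each variance by a second moment. This gives
$$\mathbb E'\Big|\mathrm{Cor}(j,\omega,s)-\sum_u\omega_u(\mu_u^j-\hat\mu_u^j)\Big|^2\le|\omega|_1\sum_u\omega_u\Big[e_{\log_2s}(u)+\sum_{i=0}^{\log_2s}\frac{2^{i+1}}s\big(e_i(u)+e_{i-1}(u)\big)\Big].\tag{4}$$

For $j\le J$, take $\omega=P_v$, average over $v$, and take expectations. The row and column sums of $P$ are at most $\kappa$, so (3) bounds the result by $C\tau^2\lambda^{j-1}/s$. Since $r^j=P\hat\mu^j+P(\mu^j-\hat\mu^j)$, Lemma 5.5 and the triangle inequality give (2).

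For $j=J+1$, take $\omega=\mathbf 1/N$ and $s=n$. Equations (1), (3) and (4) give
$$\mathbb E|\hat g-\nabla\mathcal L(\theta)|^2\le C\lambda^J\tau^2/n=C\lambda^{2L-1}\mathcal E(n).$$

**Messages.** Since $Mk\le2n$, Step 1 and the uploads in Step 4 use at most $Cn$ messages. A call $\mathrm{Agg}(j,v,s)$ uses at most $Cs$.

We claim that $\mathrm{Est}(j,v,s)$ and $\mathrm{Cor}(j,\omega,s)$ use at most $Cs\lambda^{j-1}$ messages. For $j=1$ only Agg is called. For $j\ge2$, each of the $s/2^i$ summands at level $i$ costs at most $C2^i\lambda^{j-2}$ by induction, and there are at most $\lambda$ levels. The total is therefore at most $Cn\lambda^J$.

**Rounding.** The signs and sampled nodes do not depend on any transmitted value. Once they are fixed, the computation is a circuit of depth at most $C$. Each gate is either a map $\phi_v^j$ or a linear combination whose absolute coefficients sum to at most $C(N+n)$.

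Consequently there is a $U\le(C(N+n))^C$ with two properties. Rounding every transmitted coordinate and the output to precision $\delta\le1$ changes the output by at most $U\delta$, and all values stay below $U$ in magnitude. Choose $\delta=p/(nU)$. The additional error is at most $p/n\le\sqrt{\mathcal E(n)}$, and each message takes at most $C\log(2Nn/p)$ bits. $\square$

## B PROOF OF THEOREM 5.8

### B.1 Proof of Lemma 5.7

It suffices to prove the bound for each value of the random string, so assume that the protocol is deterministic. Let $\Pi_m$ be the transcript of link $m$, and let $\Pi=(\Pi_1,\dots,\Pi_{M_0})$. For a string $z$, let $\mathcal A_{m,z}$ be the set of inputs on which client $m$ sends its bits of $z$ when it receives the server's bits of $z$.

The behavior of the other parties depends on $\xi_m$ only through link $m$. Hence there is a set $\mathcal C_{m,z}$ such that
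$$\{\Pi_m=z\}=\{\xi_m\in\mathcal A_{m,z}\}\cap\{(w,\xi_{-m})\in\mathcal C_{m,z}\}.\tag{5}$$
The two events on the right are independent. Denote their probabilities by $a_{m,z}$ and $c_{m,z}$.

Similarly, $\{\Pi=(z_m)_m\}$ is the intersection of an event depending only on $w$ with the events $\{\xi_m\in\mathcal A_{m,z_m}\}$. Conditional on $(w,\Pi)$, the $\xi_m$ are therefore independent and uniform on these sets. Let $\Sigma_{m,z}$ be the covariance of the uniform distribution on $\mathcal A_{m,z}$. Put $\Gamma_{m,z}=\mathbb E[ww^\top\mid\Pi_m=z]$. Since $\hat Z$ is a function of $(w,\Pi)$,
$$\mathbb E(\hat Z-Z)^2\ge\mathbb E\operatorname{Var}(Z\mid w,\Pi)=\sum_m\mathbb E\big[w^\top S\Sigma_{m,\Pi_m}S^\top w\big]=\sum_m\mathbb E\operatorname{tr}\big(S\Sigma_{m,\Pi_m}S^\top\Gamma_{m,\Pi_m}\big).\tag{6}$$
The last step conditions each term on its own link only. This matters because the full transcript may reveal $w$ almost exactly.

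A random vector in $\mathbb R^t$ with covariance $\Sigma$ has differential entropy at most $\frac12\ln((2\pi e)^t\det\Sigma)$ [15, Theorem 8.6.5]. If its density is at most $f_{\max}$, its entropy is at least $-\ln f_{\max}$. By (5), the conditional densities of $\xi_m$ and $w$ given $\Pi_m=z$ are at most $2^{-t}/a_{m,z}$ and $2^{-t}/c_{m,z}$, respectively. A second-moment matrix dominates the covariance, so
$$\det\Sigma_{m,z}\ge\Big(\frac2{\pi e}\Big)^ta_{m,z}^2,\qquad \det\Gamma_{m,z}\ge\Big(\frac2{\pi e}\Big)^tc_{m,z}^2.$$
Apply the arithmetic–geometric mean inequality to the eigenvalues of $\Gamma^{1/2}S\Sigma S^\top\Gamma^{1/2}$. Since $a_{m,z}c_{m,z}=\Pr(\Pi_m=z)$,
$$\operatorname{tr}(S\Sigma_{m,z}S^\top\Gamma_{m,z})\ge\Big(\frac2{\pi e}\Big)^2t\,|\det S|^{2/t}\Pr(\Pi_m=z)^{2/t}.$$

By Jensen's inequality, the average of the last factor over $z\sim\Pi_m$ is at least $2^{-2\mathrm H(\Pi_m)/t}$, where $\mathrm H$ is entropy in bits. Binary strings have a prefix-free encoding that sends length $i$ to length $2i+1$. Hence $\sum_m\mathrm H(\Pi_m)\le2K+M_0$. Substituting into (6) and applying Jensen's inequality over $m$ proves the lemma. $\square$

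### B.2 Main Proof

**Parameters.** Put
$$M_0=\lfloor M/2\rfloor,\qquad t_0=\lceil12K/M_0\rceil,\qquad R=\min\{\lfloor B^2/p^2\rfloor,\lfloor t_0/4\rfloor\}.$$
Then $t_0\ge24$ and $R\ge1$. Let $q$ be the least power of two with $Rq\ge t_0$, and set $t=Rq<2t_0$. We have $M_0t_0\le12.5K$, $M_0\ge M/3$ and $R\ge\min\{B^2/(2p^2),t_0/8\}$. These give
$$12K\le M_0t\le25K,\qquad 4\le q\le150\max\Big\{1,\frac{Kp^2}{MB^2}\Big\}.\tag{7}$$
Let $S$ be block diagonal, with $R$ Hadamard blocks of order $q$. Each row and column has $q$ nonzero entries, all $\pm1$, and $SS^\top=S^\top S=qI$.

**Graph.** There are $M_0$ *label clients* and $M_0$ *feature clients*. If $M$ is odd, the last client is empty. Each nonempty client owns $2t$ nodes, indexed by $[t]\times\{\pm1\}$. Thus $N=4M_0t\le100K$.

Join node $(i,\alpha)$ of every label client to node $(j,\alpha')$ of every feature client exactly when $S_{ij}=\alpha\alpha'$. This bipartite graph is regular of degree $D=qM_0$. Let $\bar A$ be its adjacency matrix divided by $D$, and set
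$$P=(1-\rho)I+\rho\bar A,\qquad \rho=\frac p{2L}.$$
This is the symmetric GCN normalization with self-loops of weight $D(1-\rho)/\rho$. Its rows sum to one. Its remote row sums are $\rho\le p$, and
$$|P_{\rm rem}|^2=N\rho^2/D=4\rho^2R\le B^2.$$

**Data.** Draw $w,\xi_1,\dots,\xi_{M_0}$ as in Lemma 5.7. Node $(j,\alpha')$ of feature client $m$ has feature $1+\alpha'\xi_{m,j}$ and no label. Node $(i,\alpha)$ of each label client has feature $1$ and label $y=\alpha w_i$. Its loss is $(h-y)^2$ for $|h-y|\le3$, continued by tangent lines outside this range. The stated constants are satisfied.

A server holding $w$ can simulate all label clients. Every protocol for this instance therefore yields a protocol as in Lemma 5.7, with no more communication.

**Propagation.** Write $X=\mathbf 1+x$ and $\bar\xi=M_0^{-1}\sum_m\xi_m$. The vector $x$ vanishes on label nodes, and so does $\bar A^hx$ for every even $h$. At a label node $(i,\alpha)$, the vector $\bar Ax$ equals $\alpha(S\bar\xi)_i/q$.

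Consider a vector with values $\alpha z_i$ on label nodes and zero on feature nodes. One application of $\bar A$ gives $\alpha'(S^\top z)_j/q$ on feature nodes. A second gives $\alpha(SS^\top z)_i/q^2=\alpha z_i/q$ on label nodes. The binomial expansion of $P^L$ now shows that, at label nodes,
$$(P^LX)_{(i,\alpha)}=1+\alpha f_i,\qquad f=\frac\nu qS\bar\xi,\qquad \nu=\sum_{h\text{ odd}}\binom Lh(1-\rho)^{L-h}\rho^hq^{-(h-1)/2}.\tag{8}$$
Here $1\ge\nu\ge L\rho(1-\rho)^{L-1}\ge p/4$.

**The hard statistic.** Define
$$Q=\frac{\langle w,f\rangle}t=\frac{\nu Z}{qtM_0},\qquad a=1+\frac{|f|^2}t.$$
Since $|f|^2=\nu^2|\bar\xi|^2/q\le t/4$, we have $|Q|\le1/2$ and $1\le a\le5/4$. Independence gives $\mathbb EZ^2=M_0tq/9$. Together with (7), this yields
$$\mathbb EQ^2=\frac{\nu^2}{9qtM_0}\ge\frac{\mathcal E(K)}{540000}.\tag{9}$$

In Lemma 5.7 we have $|\det S|^{2/t}=q$ and $2(2K+M_0)/(M_0t)\le1/2$. Also $9(2/(\pi e))^22^{-1/2}>1/4$. Every estimate $\hat Q$ computed by the server therefore satisfies
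$$\mathbb E(\hat Q-Q)^2\ge\tfrac14\mathbb EQ^2.\tag{10}$$

**Part (a).** At $\theta=(0,1,\dots,1)$, all pre-activations and outputs vanish. The derivative of $H^{(L)}$ in the first weight is $\sigma'(0)^LP^LX$. Half of the nodes are labeled, so (8) gives
$$\partial_{W^{(1)}}\mathcal L=-\frac{\sigma'(0)^L}{2t}\sum_{i,\alpha}\alpha w_i(1+\alpha f_i)=-\sigma'(0)^LQ.$$
The claim is trivial if $\sigma'(0)=0$. Otherwise it follows from (9) and (10).

**Part (b).** Let $u\in[-1,1]$ be the product of the weights. The outputs are $uP^LX$ and have magnitude at most $2$, so every loss is in its quadratic range. By (8),
$$\mathcal L(\theta)=\tfrac12au^2-Qu+\frac{|w|^2}{2t}.$$
The minimizer $u=Q/a$ is feasible. If $\hat u$ is the product of the output weights, the excess loss is $(a\hat u-Q)^2/(2a)$. Moreover,
$$|a\hat u-Q|\ge|\hat u-Q/a|\ge|\hat u-Q|-|Q|/5.$$
Apply (10) with $\hat Q=\hat u$, and use the triangle inequality in $L^2$:
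$$\mathbb E(a\hat u-Q)^2\ge\big(\tfrac12-\tfrac15\big)^2\,\mathbb EQ^2.$$
With (9) and $a\le5/4$, this proves the excess-loss bound. When $L=1$, we have $\mathcal L''=a\ge1$ and $\nabla\mathcal L(\hat\theta)=a\hat u-Q$, which proves the remaining claims. $\square$

**Unweighted normalization.** For $L=1$ and $p=1$, take $\rho=D/(D+1)$ instead. The self-loops then have weight one, and $|P|^2=N/(D+1)\le4R\le4B^2$. Since $\nu=\rho\in[1/2,1]$, equations (8)–(10) and both conclusions remain valid.

## C PROOFS OF THE COROLLARIES

*Proof of Corollary 5.9.* We have $\mathcal E(K_*)=\varepsilon^2$, and $K\mathcal E(K)$ is nonincreasing. For $c'\le1$, the condition on $\varepsilon$ gives $M/c'\le K_*\le\varepsilon^{-2}$.

For the upper bound, take $n$ to be a power of two of order $CK_*\log^{2L-1}(1/\varepsilon)$, with $C$ sufficiently large. Then $\lambda=\mathcal O(\log(1/\varepsilon))$, and Theorem 5.6 gives the stated error and cost.

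For the lower bound, take $K=\lfloor c_1K_*\rfloor$ with a constant $0<c_1<\min\{1,c\,\sigma'(0)^{2L}\}$. If $c'\le c_1$, then $K\ge M$. Also $\mathcal E(K)\ge\varepsilon^2/c_1$. By Theorem 5.8(a), $K$ bits leave a mean squared error greater than $\varepsilon^2$. $\square$

*Proof of Corollary 5.10.* The server broadcasts $\hat g_t$, at a cost of $M$ further messages, and all parties make the same update. Let $e_t=\hat g_t-\nabla\mathcal L(\theta_t)$. The step $\delta=\theta_{t+1}-\theta_t$ minimizes $\langle\hat g_t,\delta\rangle+\beta|\delta|^2$ among feasible steps. For every feasible $\delta'$, smoothness and two applications of Young's inequality give
$$\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\le\langle\hat g_t,\delta\rangle+\beta|\delta|^2+\frac{|e_t|^2}{2\beta}\le\langle\nabla\mathcal L(\theta_t),\delta'\rangle+2\beta|\delta'|^2+\frac{|e_t|^2}\beta.$$

Take $\delta'=-G(\theta_t)/(4\beta)$. The projection inequality gives $\langle\nabla\mathcal L(\theta_t),\delta'\rangle\le-4\beta|\delta'|^2$. The right side is thus at most $-|G(\theta_t)|^2/(8\beta)+|e_t|^2/\beta$. Summing and taking expectations proves the first bound.

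Under strong convexity, let $\theta^*$ be the minimizer and take $\delta'=\frac\gamma{4\beta}(\theta^*-\theta_t)$. The right side is then at most $-\frac\gamma{4\beta}(\mathcal L(\theta_t)-\mathcal L^*)+|e_t|^2/\beta$. Taking expectations and iterating proves the second bound. $\square$
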